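# TESTING THE SUPERMODULAR ORDER OF MULTIVARIATE COPULAS

Claude

*Autonomous unpublished manuscript*

Key words and phrases: multivariate copula, supermodular order, rank test, minimax separation, positive and negative dependence.

## ABSTRACT

Given samples of size $n$ from two continuous $p$-variate distributions with copulas $C$ and $D$, we construct a rank test of the hypothesis that $C$ precedes $D$ in the supermodular order. The test keeps its level for all copulas and all $n$. A violation is measured by the largest amount by which $D$ underprices an increasing, 1-Lipschitz, directionally convex payoff, over all marginals on $[0,1]$. For fixed $p$, and up to logarithmic factors, the smallest uniformly detectable violation is $n^{-1/\max(2,p-1)}$. It falls to $n^{-2/\max(4,p)}$ if $D$ has a bounded density, even though $C$ remains arbitrary. One test attains both rates. For $p\ge5$ the rate for testing negative supermodular dependence is therefore $n^{-2/p}$. We show that positive dependence is strictly harder to test in these dimensions: its rate lies between $n^{-1/(p-2)}$ and $n^{-1/(p-1)}$, again up to logarithms.

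## 1. INTRODUCTION

Fix an integer $p\ge2$ and put $I=[0,1]$. We identify a copula with its probability measure on $I^p$, write $Pg=\int g\,dP$, and denote the independence copula by $\Pi$. A function $g$ is supermodular if $g(u)+g(v)\le g(u\wedge v)+g(u\vee v)$. We write $C\preceq D$ if $Cg\le Dg$ for every continuous supermodular $g$. This is the supermodular order; see Müller and Stoyan (2002). The relations $C\preceq\Pi$ and $\Pi\preceq D$ define negative and positive supermodular dependence.

Carriere (1994) estimated an arbitrary copula, attached known marginals to the estimate, and deduced consistent estimators of two correlation coefficients. Such a model is used to price contracts. One would like the data to tell whether it is conservative for all contracts that become dearer with dependence. If $C$ is the true copula and $D$ is the model, this is the hypothesis $C\preceq D$.

We measure a violation by the mispricing it causes. Let $\Psi$ be the set of supermodular functions $\psi$ on $I^p$ that are convex in each coordinate and satisfy $\psi(0)=0$ and $0\le\psi(x+te_k)-\psi(x)\le t$ for $t\ge0$. Let $\mathcal M$ be the set of maps $f(u)=(f_1(u_1),\ldots,f_p(u_p))$ with nondecreasing $f_k:I\to I$. The $f_k$ act as the quantile functions of the losses. Define

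$$\delta(C,D)=\sup_{\psi\in\Psi,\ f\in\mathcal M}(C-D)(\psi\circ f).\tag{1.1}$$

The supremum covers stop-loss premiums of the total loss, orthant probabilities, and the product moments that define Spearman's coefficient. It detects every failure of the order.

**Lemma 1.1.** $\delta(C,D)=0$ if and only if $C\preceq D$.

Proof: Each $\psi\circ f$ is supermodular, and is almost everywhere a limit of such functions with continuous $f$. This gives one implication. Conversely, a continuous supermodular function is the uniform limit of its Bernstein polynomials, which are supermodular. If we add a large multiple of $\sum_k(u_k+u_k^2)$ to such a polynomial, we obtain a constant plus a positive multiple of a member of $\Psi$. The added term has the same integral under $C$ and $D$. ■

The difficulty of testing will depend on the regularity of the larger copula. Fix $1\le\beta\le2$ and $b\ge3$. Let $\mathcal D_\beta$ consist of the copulas $D$ such that, for $U\sim D$, all $k$ and $0<h\le1$,

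$$E\sup_t P(t<U_k<t+h\mid U_l,\ l\ne k)\le bh^{\beta-1}.\tag{1.2}$$

Every copula belongs to $\mathcal D_1$. A copula whose density is bounded by $b$ belongs to $\mathcal D_2$. By Hölder's inequality, a density with $L^r$ norm at most $b$ allows $\beta=2-1/r$. For $n\ge2$ put

$$s=p-2+\beta,\qquad \gamma=\frac\beta s,\qquad r_n=\begin{cases}n^{-1/2}&\text{if }\gamma>1/2,\\ n^{-1/2}(\log n)^{3/2}&\text{if }\gamma=1/2,\\ (n^{-1}\log n)^\gamma&\text{if }\gamma<1/2.\end{cases}\tag{1.3}$$

Fix $0<\alpha\le1/4$, and consider a family of pairs $(C,D)$ with independent samples of size $n$ from $C$ and $D$. The *separation* of the family is the infimum of those $\epsilon$ for which some test rejects with probability at most $\alpha$ whenever $C\preceq D$, and at least $1-\alpha$ whenever $\delta(C,D)\ge\epsilon$. Our upper bounds use only ranks. Our lower bounds hold for all tests, randomized or not, even when the marginals are known.

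For arbitrary $C$ and $D\in\mathcal D_\beta$, we prove that the separation has order $r_n$ to within a power of $\log n$. For $p\ge5$ the main cases are as follows, with logarithmic factors omitted.

| $C$ | $D$ | Separation |
|---|---|---|
| arbitrary | arbitrary | $n^{-1/(p-1)}$ |
| arbitrary | density at most $b$ | $n^{-2/p}$ |
| arbitrary | $\Pi$ | $n^{-2/p}$ |
| $\Pi$ | arbitrary | between $n^{-1/(p-2)}$ and $n^{-1/(p-1)}$ |

For $p=2$ the order is the pointwise order of copulas, and tests of positive quadrant dependence are found in Denuit and Scaillet (2004) and Scaillet (2005). In higher dimensions the orthant probabilities no longer decide the order (Müller and Scarsini, 2000). Meyer and Strulovici (2015) show how to check it for known distributions on a finite grid. Chung, Linton and Whang (2021) test an implication of it. We know of no earlier separation rates for $p\ge3$.

Three ideas used below come from elsewhere. Minimizing a functional over a confidence set follows Donoho (1988). Lower bounds by moment matching follow Lepski, Nemirovski and Spokoiny (1999) and the work on tests of positivity by Juditsky and Nemirovski (2002). A rate governed by just one of two distributions also occurs in optimal transport (Hundrieser, Staudt and Munk, 2024). There the two distributions play symmetric roles, whereas here they do not.

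The letters $K$ and $c$ denote positive constants that depend only on $p,\beta,b,\alpha$ and may change from line to line.

## 2. SMOOTHED PAYOFFS AND BOX PROBABILITIES

A box is a product of $p$ intervals of any type. A function has *box mass* at most $M$ if it is a mixture of indicators of boxes with nonnegative weights of total at most $M$. We first approximate a payoff from above by smoother payoffs.

**Lemma 2.1.** Let $G$ be the image of some $D\in\mathcal D_\beta$ under some $f\in\mathcal M$. Let $\psi\in\Psi$ and $M=p4^p$. There are $\psi_0\ge\psi_1\ge\cdots\ge\psi$ in $\Psi$ such that

i) $G(\psi_j-\psi)\le pb\,2^{-j\beta}$,

ii) $\psi_0$ has box mass at most $M$, and $\Delta_j=\psi_{j-1}-\psi_j$ has box mass at most $M2^{j(p-2)}$.

Proof: Let $T_{kj}$ consist of the points $i2^{-j}$ and $f_k(i2^{-j})$ for $0\le i\le2^j$. These sets increase with $j$ and have at most $2^{j+2}$ points. Call the open interval between two consecutive points a gap. A gap has length at most $2^{-j}$, and its inverse image under $f_k$ lies in an open interval of length $2^{-j}$. Since $f_k$ is monotone, a gap of $T_{k,j-1}$ contains at most two points of $T_{kj}$.

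Let $S_{kj}$ denote linear interpolation in the $k$-th coordinate at the points $T_{kj}$. It preserves monotonicity, convexity and slope bounds in that coordinate. With that coordinate fixed, it is an average. Hence it maps $\Psi$ into $\Psi$. Convexity gives $S_{k,j-1}\chi\ge S_{kj}\chi\ge\chi$ for $\chi\in\Psi$. So the functions $\psi_j=S_{1j}\cdots S_{pj}\psi$ decrease with $j$ and dominate $\psi$.

Take $\chi\in\Psi$ and fix all coordinates but the $k$-th. Let $a_O$ be the increase of the slope of $\chi$ across a gap $O$ of $T_{kj}$. Then $S_{kj}\chi-\chi$ vanishes on $T_{kj}$, and

$$0\le S_{kj}\chi-\chi\le2^{-j}a_O\ \text{ on }O,\qquad\sum_Oa_O\le1.\tag{2.1}$$

Conditioning on the other coordinates and using (1.2), we get $G(S_{kj}\chi-\chi)\le b2^{-j\beta}$. Interpolating one coordinate at a time proves i).

The function $\Delta_j$ is multilinear on each cell of the grid $\prod_kT_{kj}$. It therefore equals $\sum_z\Delta_j(z)\varphi_z$, where $z$ runs over the grid and $\varphi_z(x)=\prod_k\varphi_{zk}(x_k)$ is a product of hat functions. Each $\varphi_z$ has box mass at most one, because

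$$\varphi_z(x)=\int_{I^p}1\{\varphi_{zk}(x_k)>t_k\text{ for all }k\}\,dt.$$

It remains to bound $\sum_z\Delta_j(z)$. Changing one coordinate at a time, write $\Delta_j=\sum_k(S_{k,j-1}-S_{kj})\chi_k$ with $\chi_k\in\Psi$. At grid points $S_{kj}\chi_k=\chi_k$. By (2.1), the $k$-th term sums to at most $2\cdot2^{1-j}$ along each grid line in direction $k$. There are at most $2^{(j+2)(p-1)}$ such lines, which gives the stated bound. The same expansion of $\psi_0$ has at most $4^p$ coefficients, each in $[0,p]$. ■

Next we need a distance that is more sensitive on boxes of small probability. For $x\in I$ let $w(x)=\{x\log(e/x)\}^{1/2}$ and $\Lambda(x)=\int_0^xdt/w(t)$. Define the metric

$$\rho(P,Q)=\sup_{B\text{ a box}}|\Lambda(P(B))-\Lambda(Q(B))|.$$

It does not increase when the same $f\in\mathcal M$ is applied to both measures. The function $w$ is increasing and at most one, and $w(t)\ge w(x)(t/x)^{1/2}$ for $t\le x$. Therefore

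$$\frac{|x-y|}{w(x\vee y)}\le|\Lambda(x)-\Lambda(y)|\le\frac{2|x-y|}{w(x\vee y)}.\tag{2.2}$$

**Lemma 2.2.** There is a constant $K_0=K_0(p,\alpha)$ such that, for every distribution $P$ on $I^p$, the empirical measure $P_n$ satisfies $\rho(P_n,P)\le K_0n^{-1/2}$ with probability at least $1-\alpha/2$.

Proof: Boxes form a class of Vapnik–Chervonenkis dimension $2p$. We use the theorem of Li, Long and Srinivasan (2001) in the following form. Let $0<a<1$ and $0<\nu,\eta\le1/2$. If $n$ is at least an absolute constant times $a^{-2}\nu^{-1}\{2p\log(1/\nu)+\log(1/\eta)\}$, then with probability at least $1-\eta$ every box satisfies

$$|P_n(B)-P(B)|\le a\{\nu+P_n(B)+P(B)\}.$$

For $a\ge1$ this inequality is trivial. Apply it for every $l\ge1$ with $\nu=2^{-l}$, $\eta=\alpha2^{-l-1}$ and $a=K(l2^l/n)^{1/2}$. The failure probabilities sum to $\alpha/2$. Given a box with $x=P_n(B)\vee P(B)>0$, choose $l$ such that $2^{-l}<x\le2^{1-l}$. This gives $|P_n(B)-P(B)|\le Kw(x)n^{-1/2}$, and (2.2) finishes the proof. ■

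The next lemma is the main step toward the upper bound. Only one of its four measures is assumed to be regular. Put $\omega(\tau)=\tau$, $\tau\{\log(e/\tau)\}^{3/2}$ or $\{\tau^2\log(e/\tau)\}^\gamma$ according as $\gamma>1/2$, $\gamma=1/2$ or $\gamma<1/2$.

**Lemma 2.3.** Let $G$ be as in Lemma 2.1. Let $H,P,Q$ be any probability measures on $I^p$ with $\rho(H,P)\le\tau$ and $\rho(G,Q)\le\tau$, where $0<\tau\le1/2$. Then

$$\sup_{\psi\in\Psi}(H-G)\psi\le\sup_{\psi\in\Psi}(P-Q)\psi+K\omega(\tau).$$

Proof: Fix $\psi\in\Psi$, and take $\psi_j$ and $\Delta_j$ from Lemma 2.1. Put

$$\nu_j=2^{-js},\qquad\lambda_j=2\tau w(\nu_j)/\nu_j=2\tau\,2^{js/2}(1+js\log2)^{1/2}.$$

The $\lambda_j$ increase. Let $J\ge0$ be the last index with $\lambda_J\le1$.

Suppose $j\le J$ and $|\Lambda(x)-\Lambda(y)|\le\tau$. Since $w(t)\le w(\nu_j)(1+t/\nu_j)$, (2.2) gives $|x-y|\le\frac12\lambda_j(\nu_j+x\vee y)$. Hence $|x-y|\le\lambda_j(\nu_j+x\wedge y)$. Integrating over the boxes that represent $\Delta_j$, we find for $1\le j\le J$ that

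$$|(H-P)\Delta_j|\le\lambda_j(M2^{-j\beta}+P\Delta_j),\qquad|(Q-G)\Delta_j|\le\lambda_j(M2^{-j\beta}+G\Delta_j).\tag{2.3}$$

Also $|(H-P)\psi_0|$ and $|(Q-G)\psi_0|$ are at most $M\tau$.

We have no useful bound on $P\Delta_j$, so we absorb these terms into the payoff. Define

$$\psi^*=\psi_J+\sum_{j=1}^J\lambda_j\Delta_j=\psi_0-\sum_{j=1}^J(1-\lambda_j)\Delta_j.$$

Because $0\le\lambda_1\le\cdots\le\lambda_J\le1$, this is a convex combination of $\psi_0,\ldots,\psi_J$. Thus $\psi^*\in\Psi$. By (2.3),

$$H\psi\le H\psi_J=H\psi_0-\sum_{j=1}^JH\Delta_j\le P\psi^*+M\tau+M\sum_{j=1}^J\lambda_j2^{-j\beta}$$

and

$$Q\psi^*\le G\psi+G(\psi_J-\psi)+M\tau+\sum_{j=1}^J\lambda_j(M2^{-j\beta}+2G\Delta_j).$$

Lemma 2.1 gives $G(\psi_J-\psi)\le K2^{-J\beta}$ and $G\Delta_j\le G(\psi_{j-1}-\psi)\le K2^{-j\beta}$. Moreover $\lambda_0=2\tau$, and $\lambda_J\ge c$ because $\lambda_{J+1}>1$. Adding the two displays, we obtain

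$$(H-G)\psi\le(P-Q)\psi^*+K\sum_{j=0}^J\lambda_j2^{-j\beta}.$$

The $j$-th term of the sum has order $\tau(1+j)^{1/2}2^{js(1/2-\gamma)}$, and $J\le K\log(e/\tau)$. This settles the cases $\gamma\ge1/2$. If $\gamma<1/2$, the sum is at most $K2^{-J\beta}$. The inequality $\lambda_J\ge c$ gives $2^{-Js}\le K\tau^2\log(e/\tau)$, which completes the proof. ■

## 3. A RANK TEST OF THE ORDER

Suppose we have independent samples of size $n$ from two continuous distributions with copulas $C$ and $D$. Their marginals may be unknown and different. Let $C_n$ and $D_n$ be the empirical measures of the rank vectors divided by $n$. They are carried by the grid $\Gamma_n=\{0,1/n,\ldots,1\}^p$.

Let $\mathcal G$ be the set of nondecreasing supermodular functions $g$ on $I^p$ with $g(\mathbf 1)-g(\mathbf 1-e_k)\le1$ for all $k$, where $\mathbf 1=(1,\ldots,1)$. It contains every $\psi\circ f$ in (1.1). With $\tau_n=K_0n^{-1/2}$, define

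$$V_n=\min_{P,Q}\ \max_{g\in\mathcal G}\ (P-Q)g,\tag{3.1}$$

where $P$ and $Q$ range over the probability measures on $\Gamma_n$ with $\rho(P,C_n)\le\tau_n$ and $\rho(Q,D_n)\le\tau_n$. We reject the hypothesis $C\preceq D$ when $V_n>4p\tau_n$.

A function on $\Gamma_n$ that satisfies the inequalities defining $\mathcal G$ extends, by multilinear interpolation, to a continuous member of $\mathcal G$. The constraints on $P$ and $Q$ are upper and lower bounds on box probabilities. After the inner maximum is dualized, (3.1) is therefore a linear program whose size is polynomial in $n$. The test does not depend on $\beta$ or $b$. We have not tried to make $K_0$ small.

**Theorem 3.1.** The following statements hold for every $n\ge2$.

i) If $C\preceq D$, the test rejects with probability at most $\alpha$.

ii) There is a constant $K$ such that, if $C$ is any copula, $D\in\mathcal D_\beta$ and $\delta(C,D)\ge Kr_n$, the test rejects with probability at least $1-\alpha$.

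Proof: We may assume that the samples are drawn from $C$ and $D$ themselves. Let $\hat F,\hat G\in\mathcal M$ be their vectors of empirical marginal distribution functions. By Lemma 2.2, with probability at least $1-\alpha$ each empirical measure is within $\tau_n$ of its parent in the metric $\rho$. We work on this event.

Let $C'$ and $D'$ be the images of $C$ and $D$ under $\hat F$ and $\hat G$. They are carried by $\Gamma_n$, and

$$\rho(C',C_n)\le\tau_n,\qquad\rho(D',D_n)\le\tau_n.\tag{3.2}$$

By (2.2), each component of $\hat F$ and $\hat G$ is uniformly within $\tau_n$ of the identity.

Let $g\in\mathcal G$ and put $g^k(t)=g(\mathbf 1-(1-t)e_k)$. The increments of $g$ in one coordinate are nonnegative and increase with the other coordinates. Hence $|g(u)-g(v)|\le\sum_k|g^k(u_k)-g^k(v_k)|$. Each $g^k$ has total increase at most one, so

$$\int_0^1\{g^k((t+\tau_n)\wedge1)-g^k((t-\tau_n)\vee0)\}\,dt\le2\tau_n.$$

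Since $C$ and $D$ have uniform marginals, it follows that

$$|(C'-C)g|\le2p\tau_n,\qquad|(D'-D)g|\le2p\tau_n.\tag{3.3}$$

Suppose $C\preceq D$. By (3.2) the pair $(C',D')$ is allowed in (3.1), and it suffices to maximize over continuous $g$. Then (3.3) gives $V_n\le4p\tau_n$. This proves i).

For ii), let $(P,Q)$ attain the minimum in (3.1). Then $\rho(C',P)\le2\tau_n$ and $\rho(D',Q)\le2\tau_n$. Fix $f\in\mathcal M$ and apply Lemma 2.3 to the images of $C',D',P,Q$ under $f$. This is permitted when $2\tau_n\le1/2$, because the image of $D'$ is the image of $D$ under $f\circ\hat G\in\mathcal M$. Together with (3.3), the lemma gives

$$\delta(C,D)\le V_n+4p\tau_n+K\omega(2\tau_n).$$

So acceptance implies $\delta(C,D)<Kr_n$. The finitely many $n$ with $2\tau_n>1/2$ are covered by enlarging $K$, since $\delta\le p$. ■

## 4. LOWER BOUNDS FOR ALL TESTS

We will embed in the order the problem of deciding whether many parameters are all nonnegative. We begin with two prior distributions for a single parameter.

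**Lemma 4.1.** For every integer $m\ge1$ there are probability measures $\pi_0$ on $[0,m^2]$ and $\pi_1$ on $\{-1\}\cup[0,m^2]$ that have the same first $m$ moments and satisfy $\pi_1\{-1\}\ge1/40$ and $\int|x|\,d\pi_1\le40$.

Proof: Take the nodes $-1$, $1/2$ and $j^2$ for $0\le j\le m$. Give the node $x$ a weight $a_x$ proportional to $1/\prod_{y\ne x}(x-y)$, normalized by $a_{-1}=1$. These are the weights of a divided difference, so they annihilate polynomials of degree at most $m$.

At $x=-1$ the product has absolute value $\frac32\prod_{i=1}^m(1+i^2)\le6(m!)^2$. At $x=0$ its absolute value is $(m!)^2/2$. At $x=j^2\ge1$ its absolute value is

$$\tfrac12(j^2+1)(j^2-\tfrac12)(m-j)!\,(m+j)!\ge\tfrac12j^4(m!)^2.$$

Thus $|a_0|\le12$ and $|a_{j^2}|\le12j^{-4}$. The weights sum to zero, so $|a_{1/2}|\le26$. It follows that $\sum|a_x|\le52$ and $\sum|xa_x|\le34$. The positive and negative parts have the same mass, which lies in $[1,26]$. Normalize them to obtain $\pi_1$ and $\pi_0$. ■

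Call $\theta\in(\{-1\}\cup[0,m^2])^N$ *violating* if at least $N/80$ of its entries equal $-1$ and $\sum_i|\theta_i|\le80N$.

**Lemma 4.2.** Let $m=\lceil\log n\rceil$ and $n^{1/2}\le N\le Kn$. Suppose $P_\theta=P+\sum_{i=1}^N\theta_i\sigma_i$ is a probability measure for all $\theta\in[-1,m^2]^N$. Suppose each $\sigma_i$ has total mass zero and is carried by a set $E_i$, where the $E_i$ are disjoint and $nP(E_i)\le K$. Then, for large $n$, no test based on $n$ observations separates all nonnegative $\theta$ from all violating $\theta$ with both error probabilities at most $1/4$.

Proof: Draw the $\theta_i$ independently, either all from $\pi_0$ or all from $\pi_1$. In the second case $\theta$ is violating with probability $1-O(m^4/N)$, by Chebyshev's inequality.

The likelihood is a product of polynomials in the separate $\theta_i$. The degree in $\theta_i$ is at most the number of observations in $E_i$. Hence the two mixture distributions agree on the event that no $E_i$ contains more than $m$ observations. Since $P_\theta(E_i)=P(E_i)$, the complement of this event has probability at most $NK^m/m!$, which tends to zero. So the sum of the two maximal error probabilities of any test is at least $1-o(1)$. ■

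We now construct the perturbations. Write $\mu^v$ for the translate of a finite measure $\mu$ by $v$. Let $v$ and $v'$ be multiples, of the same sign, of two different coordinate vectors. We call

$$R(\mu;v,v')=\mu-\mu^v-\mu^{v'}+\mu^{v+v'}$$

a *transfer*; compare Tchen (1980). A transfer has zero univariate marginals, and it gives a nonnegative integral to every supermodular function.

We work in a dimension $q\ge2$, which will be $p$ or $p-1$. Put $L=8000$ and $a=2L+3$. Let $Y\subset R^{q-1}$ be the cube of side $1/(8q)$ centered at $(1/2,\ldots,1/2)$. Partition it into $N$ cubes $Y_i$ of side $\ell$. Write $\frac12Y_i$ and $\frac14Y_i$ for the concentric cubes of sides $\ell/2$ and $\ell/4$. Let $0<h\le c_0\ell$, where $c_0\le1/(8a)$ is a small constant. For $x\in I^q$ put

$$y=(x_2,\ldots,x_q),\qquad t=(x_1+\cdots+x_q-q/2)/h.$$

The sets $E_i=\{y\in Y_i,\ |t|\le2a\}$ form a thin slab $E\subset[1/4,3/4]^q$. For $l=0,1,2$, let $\mu_l$ have density $1/h$ on the layer $\{y\in Y,\ L+1\le t+la\le L+2\}$ and zero elsewhere. Let $\mu_{0i}$ be the restriction of $\mu_0$ to $\{y\in\frac14Y_i\}$. Define

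$$\sigma_i=R(\mu_{0i};-ahe_1,-ahe_2),\qquad\sigma_\theta=\frac1{2m^2}\sum_i\theta_i\sigma_i.$$

Then $\sigma_i$ is carried by $E_i\cap\{y\in\frac12Y_i\}$, and

$$|\sigma_\theta|\le\mu_0+\mu_1+\mu_2\qquad\text{for }\theta\in[-1,m^2]^N.\tag{4.1}$$

The following lemma supplies a payoff $g_1$ that finds the negative entries of $\theta$. The function $g_0$ and property iii) will be used in Section 5.

**Lemma 4.3.** If $c_0$ is small enough and $\theta$ is violating, there are smooth functions $g_0,g_1$ on $I^q$ with the following properties.

i) All their second partial derivatives are nonnegative, and $g_1-g_0$ is nondecreasing. The functions and their first partial derivatives are bounded by $K$.

ii) $\sigma_\theta g_1\le-ch/m^2$.

iii) Apart from errors bounded by $Kh^2/\ell$, the function $g_1$ is affine on $\{t\le-L-1\}$, the function $g_0$ is affine on $\{t\ge L+1\}$, and $g_1-g_0$ depends only on $y$ on $\{|t|\le L+2\}$.

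Proof: Fix a smooth convex function $\zeta$ with $\zeta(t)=\max(t,0)$ for $|t|\ge1$. For $z=\pm L$ define the convex functions

$$\phi_0^z(t)=\zeta(t-z)+\zeta(t+a+z),\qquad\phi_1^z(t)=t+\zeta(t-z)+\zeta(t-a+z).$$

Direct substitution shows the following.

(a) $\phi_0^z(t)=2t+a$ for $t\ge L+1$, and $\phi_1^z(t)=t$ for $t\le-L-1$.

(b) $\phi_1^z-\phi_0^z$ is nondecreasing, and is constant on $[-L-2,L+2]$.

(c) For $r=0,1$, the difference $v_r=\phi_r^{-L}-\phi_r^L$ vanishes outside $[-2a,2a]$.

(d) $\phi_1^z(t)-2\phi_1^z(t-a)+\phi_1^z(t-2a)=t-z$ for $L+1\le t\le L+2$.

Choose a smooth function $\chi(y)$ with values in $I$ that equals one on $\frac12Y_i$ when $\theta_i=-1$ and zero on $\frac12Y_i$ otherwise. By rescaling a fixed bump, we can make its first and second derivatives $O(\ell^{-1})$ and $O(\ell^{-2})$. With $\xi(t)=(1+t^2)^{1/2}$, define

$$g_r(x)=h\Big\{(1-\chi(y))\phi_r^L(t)+\chi(y)\phi_r^{-L}(t)+K_1\frac h\ell\,\xi(t+r)\Big\},\qquad r=0,1.$$

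In $\partial_k\partial_lg_r$, the terms containing derivatives of $\chi$ are $v_r'(\partial_k\chi+\partial_l\chi)+hv_r\partial_k\partial_l\chi$. They are $O(1/\ell)$, and by (c) they vanish for $|t|>2a$. The last term of $g_r$ contributes $K_1\xi''(t+r)/\ell$, and $\xi''$ is bounded away from zero on bounded sets. The remaining terms are nonnegative.

In $\partial_k(g_1-g_0)$, by (b), the only term that can be negative is $h(v_1-v_0)\partial_k\chi$. It is $O(h/\ell)$ and vanishes for $|t|>2a$. The last terms of $g_1$ and $g_0$ contribute $K_1(h/\ell)\{\xi'(t+1)-\xi'(t)\}$. Thus a sufficiently large constant $K_1$ gives i).

Property iii) follows from (a), (b) and the bound $|\xi(t+r)-|t||\le2$.

Finally, $\chi$ is constant on the support of $\sigma_i$, and $\mu_{0i}$ has mass $(\ell/4)^{q-1}$. Write $\sigma_ig_1=h(\ell/4)^{q-1}b_i$. By (d), $b_i$ equals $3/2$ or $2L+3/2$, according as $\theta_i\ge0$ or $\theta_i=-1$, plus a term between $0$ and $2aK_1h/\ell$. Choose $c_0$ so that this term is at most $1/2$. Then

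$$\sum_i\theta_ib_i\le2\cdot80N-2L\cdot N/80=-40N.$$

Since $N\ell^{q-1}$ is the volume of $Y$, this proves ii). ■

**Theorem 4.4.** For all large $n$, the family with $C$ arbitrary and $D\in\mathcal D_\beta$ has separation at least

$$c\max\{n^{-1/2},\ n^{-\gamma}(\log n)^{-2}\}.$$

The bound holds even if $D$ is one suitably chosen, known copula, which may depend on $n$. For $\beta=2$ it holds with $D=\Pi$.

Proof: For the first term take $D=\Pi$. Compare $C=\Pi$ with the copula of density $1+n^{-1/2}(1-2u_1)(1-2u_2)$. The payoff $u_1u_2$ shows that the latter has $\delta(C,\Pi)\ge n^{-1/2}/36$. The chi-square divergence of one observation is $1/(9n)$. So the two samples are within $\frac12(e^{1/9}-1)^{1/2}<1/2$ in total variation, and no test has both errors at most $1/4$.

For the second term use the construction above with

$$q=p,\qquad m=\lceil\log n\rceil,\qquad\ell=\frac1{8p\lceil n^{1/s}\rceil},\qquad h=c_0\ell,\qquad\eta=\frac{h^{\beta-1}}{8ap}.$$

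Let $\mu$ have density $1/h$ on $E$ and zero elsewhere. Every line parallel to an axis meets $E$ in length at most $4ah$. Hence the marginal densities $m_k$ of $\mu$ are at most $4a$. Let $D$ have density

$$\frac\eta h1_E(x)+\{1-\eta\mu(E)\}^{1-p}\prod_k\{1-\eta m_k(x_k)\}.$$

This is a copula density, and its second term is at most 2. For intervals of length $r\le1$, the left side of (1.2) is at most

$$2r+(\eta/h)\min(r,4ah)\le3r^{\beta-1}.$$

So $D\in\mathcal D_\beta$. If $\beta=2$ we take $D=\Pi$ instead. In either case the density of $D$ on $E$ lies between $\eta/h$ and $K\eta/h$.

By (4.1), $C_\theta=D-\eta\sigma_\theta$ is a copula. If $\theta\ge0$, then $D-C_\theta$ is a sum of transfers, so $C_\theta\preceq D$. Suppose $\theta$ is violating. Adding an affine function to $g_1$ and dividing by a constant produces a member of $\Psi$. Therefore Lemma 4.3 gives

$$\delta(C_\theta,D)\ge c\eta h/m^2\ge cn^{-\gamma}(\log n)^{-2}.$$

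We have $nD(E_i)\le Kn\eta\ell^{p-1}\le Kn\ell^s\le K$. Also $N=\lceil n^{1/s}\rceil^{p-1}$ lies between $n^{1/2}$ and $Kn$. The sample from $D$ does not depend on $\theta$, so Lemma 4.2 applies. ■

Theorems 3.1 and 4.4 show that the test based on (3.1) is optimal for every $\beta$, to within a power of $\log n$. When $\gamma>1/2$ it is optimal to within a constant.

They also show that testing can be easier than estimation. Suppose an estimator $\hat C$ has $\delta(\hat C,C)\vee\delta(C,\hat C)\le\epsilon$ with probability at least $1-\alpha$ for every $C$. For a known $D$, rejecting when $\delta(\hat C,D)>\epsilon$ gives separation at most $2\epsilon$. Theorem 4.4 with $\beta=1$ then forces $\epsilon\ge cn^{-1/(p-1)}(\log n)^{-2}$. Thus, for $p\ge4$, a model with bounded density can be checked at a precision at which an arbitrary true copula cannot be estimated.

## 5. TESTS FOR NEGATIVE AND POSITIVE DEPENDENCE

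Let $\epsilon_n^-$ be the separation for the hypothesis $C\preceq\Pi$ with $C$ arbitrary. Let $\epsilon_n^+$ be the separation for the hypothesis $\Pi\preceq D$ with $D$ arbitrary.

**Corollary 5.1.** For all large $n$,

$$cn^{-1/2}\le\epsilon_n^-\le Kn^{-1/2}\qquad\text{if }p=2,3,$$

$$cn^{-1/2}\le\epsilon_n^-\le Kn^{-1/2}(\log n)^{3/2}\qquad\text{if }p=4,$$

$$cn^{-2/p}(\log n)^{-2}\le\epsilon_n^-\le K(n^{-1}\log n)^{2/p}\qquad\text{if }p\ge5.$$

Proof: Apply Theorems 3.1 and 4.4 with $\beta=2$ and $D=\Pi$. ■

One might expect the same rates when the two copulas change places. This is false from dimension five on, since $1/(p-2)<2/p$ there.

**Theorem 5.2.** If $p\ge5$, then for all large $n$,

$$cn^{-1/(p-2)}(\log n)^{-4}\le\epsilon_n^+\le K(n^{-1}\log n)^{1/(p-1)}.$$

Proof: The upper bound is Theorem 3.1 with $\beta=1$. For the lower bound we use transfers to gather a fixed fraction of the mass of $\Pi$ into the thin layers. We choose them so that they hardly change the price of the payoff that detects the violation.

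Write a point of $I^p$ as $(u,x)$ with $x\in I^q$ and $q=p-1$. Use the construction of Section 4 with

$$m=\lceil\log n\rceil,\qquad\ell=\frac1{8q\lceil n^{1/(p-2)}\rceil},\qquad h=\frac{c_1\ell}{m^2},$$

where $c_1\le c_0$ is a small constant. Let $\nu_0$ and $\nu_1$ be Lebesgue measure on $[0,1/2]$ and $(1/2,1]$. Define

$$B_1=\nu_1\otimes4\int_0^{1/4}R(2\mu_1+\mu_2;-re_1,-re_2)\,dr,$$

$$B_2=\nu_0\otimes4\int_0^{1/4}R(\mu_0;re_1,re_2)\,dr,\qquad B_3=(\nu_1-\nu_0)\otimes(\mu_0-\mu_1).$$

The first two are averages of transfers. The third is a transfer because $\mu_0$ is the translate of $\mu_1$ by $ahe_1$. All are carried by $I^p$.

When $\mu_l$ is translated by $\pm re_1$, $\pm re_2$ or $\pm r(e_1+e_2)$ and averaged over $r$, the resulting density is at most 4. Collecting the untranslated terms, we get

$$B_1+B_2+B_3=\nu_1\otimes(\mu_0+\mu_1+\mu_2)+\nu_0\otimes\mu_1+B',$$

where $B'$ has a density of absolute value at most 36. By (4.1),

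$$D_\theta=\Pi+\tfrac1{40}(B_1+B_2+B_3+\nu_1\otimes\sigma_\theta)$$

is a copula with density at most $K/h$. If $\theta\ge0$, then $\Pi\preceq D_\theta$.

Now let $\theta$ be violating, and take $g_0,g_1$ from Lemma 4.3. By property i), the function $(1-z)g_0(x)+zg_1(x)$ of $(z,x)\in I^p$ has nonnegative second partial derivatives and bounded first partial derivatives. After adding an affine function and dividing by a constant, it belongs to $\Psi$. Substituting $z=1\{u>1/2\}$ gives the payoff $g$ that equals $g_0(x)$ for $u\le1/2$ and $g_1(x)$ for $u>1/2$. Hence $\delta(\Pi,D_\theta)\ge c(\Pi-D_\theta)g$.

The measure $B_1$ is carried by $\{u>1/2,\ t\le-L-1\}$, and $B_2$ by $\{u\le1/2,\ t\ge L+1\}$. Both annihilate affine functions of $x$. Further, $B_3g=\frac12(\mu_0-\mu_1)(g_1-g_0)$, where $\mu_0$ and $\mu_1$ are carried by $\{|t|\le L+2\}$ and have the same $y$-marginal. The three measures $B_j$ have total variation at most $K$. So property iii) gives $|B_jg|\le Kh^2/\ell$ for $j=1,2,3$. With property ii) we obtain

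$$\delta(\Pi,D_\theta)\ge\frac{ch}{m^2}-\frac{Kh^2}\ell=(c-Kc_1)\frac h{m^2}.$$

Here $c$ and $K$ do not depend on $c_1$. For small $c_1$, the right side is at least a positive constant times $n^{-1/(p-2)}(\log n)^{-4}$.

Finally, $nD_0(I\times E_i)\le Kn\ell^{p-2}\le K$ and $n\le N\le Kn$. Lemma 4.2, applied with the sets $I\times E_i$, completes the proof. ■

We have not determined the exact exponent of $\epsilon_n^+$ for $p\ge4$, nor the exact logarithmic factors when $\gamma\le1/2$. The level of the test holds for the full supermodular order. The separation rates refer to the measure of mispricing (1.1), and other normalizations of the payoffs may give other rates.

## BIBLIOGRAPHY

Carriere, J. F. (1994). "Estimation of a Multivariate Copula." *Actuarial Research Clearing House*, Vol. 2.

Chung, D., Linton, O. and Whang, Y.-J. (2021). "Consistent Testing for an Implication of Supermodular Dominance." Working paper, University of Cambridge.

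Denuit, M. and Scaillet, O. (2004). "Nonparametric Tests for Positive Quadrant Dependence." *J. Financial Econometrics*, **2**, 422–450.

Donoho, D. L. (1988). "One-Sided Inference about Functionals of a Density." *Ann. Statist.*, **16**, 1390–1420.

Hundrieser, S., Staudt, T. and Munk, A. (2024). "Empirical Optimal Transport between Different Measures Adapts to Lower Complexity." *Ann. Inst. H. Poincaré Probab. Statist.*, **60**, 824–846.

Juditsky, A. and Nemirovski, A. (2002). "On Nonparametric Tests of Positivity/Monotonicity/Convexity." *Ann. Statist.*, **30**, 498–527.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). "On Estimation of the $L_r$ Norm of a Regression Function." *Probab. Theory Related Fields*, **113**, 221–253.

Li, Y., Long, P. M. and Srinivasan, A. (2001). "Improved Bounds on the Sample Complexity of Learning." *J. Comput. System Sci.*, **62**, 516–527.

Meyer, M. and Strulovici, B. (2015). "Beyond Correlation: Measuring Interdependence Through Complementarities." Discussion Paper 655, Department of Economics, University of Oxford.

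Müller, A. and Scarsini, M. (2000). "Some Remarks on the Supermodular Order." *J. Multivariate Anal.*, **73**, 107–119.

Müller, A. and Stoyan, D. (2002). *Comparison Methods for Stochastic Models and Risks*. Chichester: Wiley.

Scaillet, O. (2005). "A Kolmogorov–Smirnov Type Test for Positive Quadrant Dependence." *Canad. J. Statist.*, **33**, 415–427.

Tchen, A. H. (1980). "Inequalities for Distributions with Given Marginals." *Ann. Probab.*, **8**, 814–827.
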